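# Transportation of Measure Regression with Non-Optimal Maps: Minimax Exponents Free of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In transportation of measure regression, the Fréchet mean of a response distribution is the image of a covariate distribution under an unknown map. Existing theory requires this map to be an optimal transport map, which for $d\ge2$ excludes any rotational component. We remove this requirement. We suppose that $N$ pairs of distributions are fully observed, and that the covariates have smooth positive densities on a smooth convex body, with ratios that separate points at a linear rate. The noise maps are centred, uniformly bi-Lipschitz optimal maps, whose law may depend on the covariate. Any bi-Lipschitz homeomorphism of $\mathbb R^d$ is then identifiable on the covariate domain, and Fréchet least squares predicts at the rate $N^{-1/2}$. If the regression map has Hölder smoothness $s$ and the noise maps have smoothness $\tau$, with $1\le\tau\le s$, the minimax rate for the map in interior $L^2$ norm is $N^{-s/(2s+2(2-\tau)_+)}$, up to a factor $N^{o(1)}$, in every dimension $d\ge2$. For $\tau<2$, the same exponent governs testing whether the map is optimal. The loss under rough noise is caused by the curvature of the Wasserstein space.

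*Keywords:* distributional regression, Fréchet mean, minimax rate, Wasserstein space.

## 1. Introduction

Many experiments record a population before and after some change, without tracking its individuals. The data are then pairs of probability distributions, and one would like to know how mass has moved. Regression methods based on the tangent structure of the Wasserstein space have been developed for distributions on the line (Chen, Lin and Müller, 2023) and for Gaussian distributions (Okano and Imaizumi, 2023). Ghodrati and Panaretos (2022) model the motion directly: the response is the covariate, transported first by a fixed map $T_0$ and then by a random map with mean identity. Ghodrati and Panaretos (2023) carry this model to $\mathbb R^d$. They take $T_0$ to be the gradient of a convex $\beta$-Hölder potential, and state the prediction rate $N^{-\beta/(2\beta+d)}$ for $\beta>\max(2,d/2)$.

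On the line, optimality of $T_0$ says only that order is preserved. In higher dimensions it forces the Jacobian of $T_0$ to be symmetric at every point. This rules out rotation and simple shear. It is also generally destroyed by composing two optimal maps, or by changing the units of one coordinate of the response. Some such restriction is needed to select a map from a *single* pair of distributions. A regression has many pairs, so one can ask whether the data determine the motion without it, how accurately they do so, and whether they can refute optimality.

In this paper we answer these questions for smooth covariates whose density ratios separate points. The regression map can be any bi-Lipschitz homeomorphism. Although the model is much larger, Fréchet least squares predicts at the parametric rate (Theorem 4.1). Our main result, Theorem 4.2, concerns the map itself. If $T_0$ has smoothness $s$ and the noise has smoothness $\tau\le s$, the minimax exponent on interior sets is

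$$\xi=\frac{s}{2s+2(2-\tau)_+}.\tag{1}$$

It does not involve $d$. For $\tau>2$, an arbitrary diffeomorphism is estimated at exactly the rate $N^{-1/2}$. For $s=\tau=1$ the exponent is $1/4$, and it is attained by an infinite-dimensional linear program with no tuning parameter (Section 5). For $\tau<2$, the exponent $\xi$ is also the detection boundary for departures from optimality (Section 6).

The idea that several pairs of distributions can identify a map appears in Shrestha and Fu (2024). The closest result is that of Botvinick-Greenhouse and Yang (2026), who prove that noiseless pushforwards determine a diffeomorphism when the density ratios form an embedding. Our condition on the covariates is a quantitative form of theirs. Transport of several measures by one kernel is studied by Wang and Zhang (2022), and Beier et al. (2024) estimate kernels from unpaired batches of points. We use the variance inequality of Chewi et al. (2020). For a single Fréchet mean, parametric rates were proved by Le Gouic et al. (2023) under a restriction on the spread of the Hessians of the potentials, which is not needed here.

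## 2. Background on Optimal Transport and Notation

Let $d\ge2$. Throughout, $\Omega\subset\mathbb R^d$ is compact and convex, has $C^\infty$ boundary, and contains $0$ in its interior. The set $\Omega'\supseteq\Omega$ is compact and convex. The set $\Omega_0$ is a compact subset of the interior of $\Omega$, and has non-empty interior.

The Wasserstein distance is defined by $d_{\mathcal W}^2(\mu,\nu)=\min\mathbb E|X-Y|^2$, over $X\sim\mu$ and $Y\sim\nu$. We write $T\#\mu$ for the law of $T(X)$. An *optimal map* is the gradient of a convex function. For such a map, $(X,T(X))$ attains the minimum. A Fréchet mean of a random measure $\nu$ minimises $b\mapsto\mathbb E\,d^2_{\mathcal W}(b,\nu)$.

A *kernel* is a Markov kernel $K$ from $\Omega$ to $\Omega'$, acting by $K\mu=\int K(x,\cdot)\,d\mu(x)$. A map $T$ is identified with the kernel $\delta_{T(x)}$, and

$$\|K-T\|^2:=\int_\Omega\int|y-T(x)|^2K(x,dy)\,dx .$$

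For two maps this is the squared $L^2(\Omega)$ distance.

**Notation.** For $\beta=k+\gamma$, with $k$ an integer and $0<\gamma\le1$, we write $\mathcal C^\beta$ for the Hölder space $C^{k,\gamma}$. Thus $\mathcal C^1$ consists of Lipschitz functions. We set $\mathcal C^0=L^\infty$. Absolutely continuous measures are identified with their densities. On $\mathbb R^N$ we use $\langle f,g\rangle_N=N^{-1}\sum_if_ig_i$ and the associated norm $|\cdot|_N$, including inside $L^2$ and $H^1$ norms. Constants implicit in $\lesssim$ may depend on the domains (hence on $d$), on the fixed parameters $\mathcal P,\lambda,\alpha,R,s,\tau$ introduced below, and on $\delta$ where it appears. They do not depend on $N$.

## 3. The Model and its Identifiability

We treat the covariates $\mu_1,\dots,\mu_N$ as fixed, and observe them together with

$$\nu_i=(\mathrm{id}+\nabla u_i)\#(T_0\#\mu_i),\qquad i=1,\dots,N.\tag{2}$$

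Fix $\lambda,R>0$, $0<\alpha<1$ and $s,\tau\ge1$. Fix also a compact subset $\mathcal P$ of $C^\infty(\Omega)$ consisting of strictly positive probability densities.

**Assumption 3.1.** Each $\mu_i$ has a density $p_i\in\mathcal P$. With $p=(p_i)_{i\le N}$, $\bar p=N^{-1}\sum_ip_i$ and $r=p/\bar p$,

$$|r(x)-r(x')|_N\ge\lambda|x-x'|\qquad\text{for all }x,x'\in\Omega.\tag{3}$$

Let $\mathcal D^s$ consist of the restrictions to $\Omega$ of the bi-Lipschitz bijections $T$ of $\mathbb R^d$ such that

$$T(\Omega)\subseteq\Omega',\qquad\|DT-I\|_{\mathcal C^{s-1}}\le R,\qquad\|D(T^{-1})-I\|_{\mathcal C^{s-1}}\le R .$$

We fix one such extension for each element, and write $L$ for a common Lipschitz constant of these maps and their inverses.

**Assumption 3.2.** $T_0\in\mathcal D^s$.

Let $\mathcal U^\tau$ consist of the functions $u$ on $\Omega'$ such that $u(0)=0$, $\|u\|_{\mathcal C^{1+\tau}}\le R$, and $|y|^2/2+u(y)$ is $\alpha$-strongly convex.

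**Assumption 3.3.** The $u_i$ are independent random elements of $\mathcal U^\tau$ with $\mathbb Eu_i=0$. They need not have the same law.

For a kernel $K$ and a map $T$, define

$$M_N(K)=\frac1{2N}\sum_{i=1}^Nd^2_{\mathcal W}(K\mu_i,\nu_i),\qquad\rho_N^2(K,T)=\frac1N\sum_{i=1}^Nd^2_{\mathcal W}(K\mu_i,T\#\mu_i),$$

and let $M=\mathbb EM_N$.

**Theorem 3.4 (Identifiability).** *Under Assumptions 3.1–3.3, every kernel $K$ satisfies*

$$M(K)-M(T_0)\ \ge\ \frac\alpha2\rho_N^2(K,T_0)\ \gtrsim\ \|K-T_0\|^4 .$$

*In particular, up to null sets, $T_0$ is the only minimiser of $M$ among all kernels.*

**Remark 3.5 (The separation condition).** Some variety in the covariates is indispensable. If they all equal $\mu$, one may compose $T_0$ with any diffeomorphism preserving $\mu$ without changing the data. Condition (3) asks for little. It holds when the uniform density and the $d$ densities proportional to $1+\epsilon x_k$, for a small fixed $\epsilon$, each make up a fixed fraction of the sample. Indeed, $x_k$ is then an affine function of a ratio of two of them.

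**Remark 3.6 (Random covariates).** Suppose that the pairs $(p_i,u_i)\in\mathcal P\times\mathcal U^\tau$ are i.i.d., that $\mathbb E(u_i\mid p_i)=0$, and that the population version of (3) holds with $2\lambda$ in place of $\lambda$. The square of the left side of (3) is an average, over $z,z'$ on the segment $[x,x']$, of the quadratic form $N^{-1}\sum_i\nabla r_i(z)\nabla r_i(z')^\top$ evaluated at $x-x'$. This matrix is a smooth function of sample means, which converge uniformly with mean squared error $O(1/N)$, as in Lemma 7.4. Hence (3) fails with probability $O(1/N)$, and all our upper bounds hold unconditionally.

## 4. Statistical Analysis

We begin with Fréchet least squares. The classes $\mathcal D^s$ and $\mathcal U^\tau$ are compact in the uniform norm, so the minimisers over them used below exist and can be chosen measurably.

**Theorem 4.1 (Least Squares).** *Let Assumptions 3.1–3.3 hold.*

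*(a) Any estimator $\hat K$ with values in the kernels, such that $M_N(\hat K)\le M_N(T_0)+1/N$, satisfies*

$$\mathbb E\rho_N^2(\hat K,T_0)\lesssim N^{-1},\qquad\mathbb E\|\hat K-T_0\|^2\lesssim N^{-1/2}.$$

*(b) A minimiser $\hat T_N$ of $M_N$ over $\mathcal D^s$ satisfies*

$$\mathbb E\sup_{\mu\in\mathcal P}d^2_{\mathcal W}(\hat T_N\#\mu,T_0\#\mu)\lesssim N^{-1},\qquad\mathbb E\|\hat T_N-T_0\|^2_{L^2(\Omega)}\lesssim N^{-s/(s+1)}.$$

The first loss in (b) dominates the Fréchet mean squared error used by Ghodrati and Panaretos (2023). We assume more than they do about the covariates, and our $\alpha$ is uniform. In return the prediction rate is parametric already for $s=\tau=1$, without optimality of $T_0$, and even at covariates unlike those in the sample.

To benefit from smoother noise we use a second estimator. For $f=(f_i)_{i\le N}$, put

$$[\![f]\!]_\beta=\max_{|\boldsymbol k|\le2}\ \sup_{x\in\Omega}\Big\|\frac1N\sum_{i=1}^ND^{\boldsymbol k}p_i(x)\,f_i\Big\|_{\mathcal C^\beta(\Omega')}.$$

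Call $(T,u)\in\mathcal D^s\times(\mathcal U^\tau)^N$ an *exact fit* if $(\mathrm{id}+\nabla u_i)\#T\#\mu_i=\nu_i$ for all $i$. The truth is an exact fit. Given $\theta$ with

$$0<\theta\le\min(\tau-1,1),\qquad2\theta<\tau,\tag{4}$$

let $\tilde T_N$ be the map in an exact fit that minimises $[\![u]\!]_{1+2\theta}$. This estimator makes the residuals as nearly orthogonal to the covariates as possible.

For the given covariates, define the minimax risk

$$\mathfrak R_N=\inf_{\hat T}\ \sup\big(\mathbb E\|\hat T-T_0\|^2_{L^2(\Omega_0)}\big)^{1/2},$$

where the supremum is over all maps and noise laws allowed by Assumptions 3.2 and 3.3.

**Theorem 4.2 (Minimax Rate).** *Let $d\ge2$, $1\le\tau\le s$ and $\delta>0$, and let $\xi$ be given by (1). For all large $N$ and all covariates satisfying Assumption 3.1,*

$$\begin{aligned}N^{-\xi-\delta}&\lesssim\mathfrak R_N\lesssim N^{-\xi}&&\text{if }1\le\tau<2,\\N^{-1/2}&\lesssim\mathfrak R_N\lesssim N^{-1/2+\delta}&&\text{if }\tau=2,\\N^{-1/2}&\lesssim\mathfrak R_N\lesssim N^{-1/2}&&\text{if }\tau>2.\end{aligned}$$

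*For $\tau=1$ the upper bound is attained by $\hat T_N$, and $\Omega_0$ may be replaced by $\Omega$. For $\tau>1$ it is attained by $\tilde T_N$, with $\theta=\min(\tau-1,1)$ if $\tau\ne2$ and with $\theta$ close to $1$ if $\tau=2$.*

**Remark 4.3 (The price of rotation).** For two optimal maps in $\mathcal D^1$, the stability of optimal transport gives $\|T-T_0\|\lesssim\rho_N(T,T_0)$ (Gigli, 2011; Manole et al., 2024). So if $T_0$ is known to be optimal, Theorem 4.1(a) yields the rate $N^{-1/2}$ for the map even when $\tau=1$. The slower rates are due to allowing a rotational component. A twist of amplitude $h^s$ and wavelength $h$ moves smooth distributions by only about $h^{s+1}$. Section 8 shows that curvature lets the noise conceal it, as long as $h^{s+1}$ is smaller than $N^{-1/2}h^{\tau-1}$ by a small power of $h$.

**Remark 4.4 (What is not settled).** We have not removed the factors $N^{\delta}$. The lower bound for $\tau<2$ uses noise laws that depend on the covariate, as is allowed when only the conditional Fréchet mean is modelled. The upper bounds cover a common noise law, but we do not know whether they are sharp in that submodel for $\tau<2$.

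## 5. Computation

As a function of a map, $M_N$ is not convex, and Ghodrati and Panaretos (2023) treat it as a difference of convex functions. Theorem 4.1(a) shows that one may instead minimise over all kernels, which makes the problem linear.

**Proposition 5.1.** *Consider the linear program*

$$\text{minimise}\quad\frac1{2N}\sum_{i=1}^N\int|y-z|^2\,d\gamma_i(y,z)$$

*over nonnegative measures $\pi$ on $\Omega\times\Omega'$ and $\gamma_i$ on $\Omega'\times\mathbb R^d$. The constraints are that $\pi$ has Lebesgue measure on $\Omega$ as first marginal, and that $\gamma_i$ has marginals $\int p_i(x)\pi(dx,\cdot)$ and $\nu_i$. Under Assumptions 3.1–3.3, the program has a solution $\hat\pi(dx,dy)=\hat K(x,dy)\,dx$, and $\check T_N(x)=\int y\,\hat K(x,dy)$ satisfies*

$$\big(\mathbb E\|\check T_N-T_0\|^2_{L^2(\Omega)}\big)^{1/2}\lesssim N^{-1/4}.$$

By Theorem 4.2, the exponent is optimal for $s=\tau=1$. The estimator uses none of $\alpha,\lambda,R$. We make no claim about the cost of discretising the program, or of computing $\hat T_N$ and $\tilde T_N$.

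## 6. Testing Optimality

Optimality of the regression map is now a hypothesis that can be checked. Let $\Delta(T)$ be the $L^2(\Omega_0)$ distance from $T$ to the set of optimal maps on $\Omega$. Consider

$$H_0:\ T_0\text{ is an optimal map}\qquad\text{against}\qquad H_1:\ \Delta(T_0)\ge\varepsilon_N .$$

**Corollary 6.1.** *Let Assumptions 3.1–3.3 hold, with $\tau\le s$.*

*(a) Let $\tau\ne2$, and let $\hat T$ be the estimator of Theorem 4.2. The test that rejects when $\Delta(\hat T)\ge\varepsilon_N/2$ has both error probabilities $\lesssim N^{-2\xi}\varepsilon_N^{-2}$.*

*(b) Let $\tau<2$ and $\varepsilon_N\le N^{-\xi-\delta}$ for some $\delta>0$. For any sequence of tests, the sum of the two worst-case error probabilities is at least $1-o(1)$.*

## 7. Proofs

We first record three known inequalities.

**Lemma 7.1.**

*(i) (Loeper, 2006.) If probability densities $b,b'$ on $\Omega'$ are bounded by $C$, and $f$ is Lipschitz, then $|\int f\,d(b'-b)|\le\sqrt C\,\|\nabla f\|_{L^2(\Omega')}\,d_{\mathcal W}(b,b')$.*

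*(ii) (Peyre, 2018.) For probability measures $\mu,\mu'$ on $\Omega$, $d_{\mathcal W}(\mu,\mu')\le2\sup\int\phi\,d(\mu'-\mu)$, the supremum being over Lipschitz $\phi$ with $\|\nabla\phi\|_{L^2(\mu)}\le1$.*

*(iii) (Interpolation.) On $\Omega$ or $\Omega'$, if $\|f\|_{\mathcal C^s}\lesssim1$, then $\|f\|_{H^1}\lesssim h^{-1}\|f\|_{L^2}+h^{s-1}$ for $0<h\le1$.*

Applied coordinatewise, (iii) also holds for $\mathbb R^N$-valued functions whose coordinates are uniformly bounded in $\mathcal C^s$.

The next lemma combines the argument of Chewi et al. (2020, Theorem 6) with that of Manole et al. (2024, Theorem 6).

**Lemma 7.2.** *Let $u\in\mathcal U^\tau$, let $b,b'$ be probability measures on $\Omega'$, and let $\nu=(\mathrm{id}+\nabla u)\#b$. Then*

$$\tfrac12d^2_{\mathcal W}(b',\nu)-\tfrac12d^2_{\mathcal W}(b,\nu)+\int u\,d(b'-b)\ge\tfrac\alpha2d^2_{\mathcal W}(b,b').\tag{5}$$

*If also $\nu=(\mathrm{id}+\nabla u')\#b'$ with $u'\in\mathcal U^\tau$, then $\|\nabla u'-\nabla u\|_{L^2(b)}\lesssim d_{\mathcal W}(b,b')$.*

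*Proof.* Put $\psi=|\cdot|^2/2+u$ and $S=\nabla\psi$. Since $S$ is injective, each coupling of $b'$ and $\nu$ has the form $(Y',S(Y))$ with $Y\sim b$. Expanding the squares, the left side of (5) is the minimum over these couplings of

$$\mathbb E\big[\psi(Y')-\psi(Y)-S(Y)\cdot(Y'-Y)\big].$$

The bracket lies between $\frac\alpha2|Y'-Y|^2$ and $C|Y'-Y|^2$. This proves (5), and shows that a minimising coupling has $\mathbb E|Y'-Y|^2\lesssim d_{\mathcal W}^2(b,b')$.

In the second statement, the coupling with $S(Y)=Y'+\nabla u'(Y')$ is minimising. For it, $|\nabla u'(Y')-\nabla u(Y')|=|S(Y)-S(Y')|\lesssim|Y-Y'|$. This gives the bound in $L^2(b')$, and by symmetry in $L^2(b)$. ∎

We need a left inverse of $T\in\mathcal D^s$ with values in $\Omega$. Let $|\cdot|_\Omega$ be the Minkowski gauge of $\Omega$, and set

$$\iota(x)=\frac{x}{\max(1,|x|_\Omega)^2},\qquad\sigma=\iota\circ T^{-1},\qquad\mathfrak d(y)=|y-T(\sigma(y))| .$$

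The map $\iota$ is Lipschitz, equals the identity on $\Omega$, and is bi-Lipschitz on bounded subsets of the complement. Hence $\sigma\circ T=\mathrm{id}$ on $\Omega$, and

$$\|\phi\circ\sigma\|_{H^1(\Omega')}\lesssim\|\phi\|_{H^1(\Omega)}\quad\text{for Lipschitz }\phi .\tag{6}$$

For a kernel $K$ and $f:\Omega'\to\mathbb R^N$, write

$$\Lambda(f)=\frac1N\sum_i\int f_i\,d(K\mu_i-T\#\mu_i)=\iint\big\langle p(x),f(y)-f(T(x))\big\rangle_N\,K(x,dy)\,dx .$$

With $\rho=\rho_N(K,T)$, we clearly have $|\Lambda(f)|\le\rho\max_i\mathrm{Lip}(f_i)$. The key point is that the individual Lipschitz constants can be replaced by those of *averages*.

**Lemma 7.3.** *Under Assumption 3.1, $\|K-T\|^2\lesssim\rho$, and $|\Lambda(f)|\lesssim[\![f]\!]_1\,\rho$ for every Lipschitz $f$.*

*Proof.* Take $g_i=|r\circ\sigma|_N^2-2r_i\circ\sigma$. Then

$$\langle p(x),g(y)-g(T(x))\rangle_N=\bar p(x)\,|r(x)-r(\sigma(y))|_N^2 .$$

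The $g_i$ are uniformly Lipschitz, so (3) gives the first of the bounds

$$\iint|x-\sigma(y)|^2K(x,dy)\,dx\lesssim\rho,\qquad\iint\mathfrak d(y)^2K(x,dy)\,dx\lesssim\rho^2 .\tag{7}$$

The second holds because $\mathfrak d$ is Lipschitz and vanishes on the support of each $T\#\mu_i$. Since $|y-T(x)|\le\mathfrak d(y)+L|x-\sigma(y)|$ and $\rho\lesssim1$, the first claim follows.

Put $j_i=(p_i,\nabla p_i)\in\mathbb R^{d+1}$ and $\Gamma=N^{-1}\sum_ij_ij_i^\top$. This matrix is uniformly positive definite on $\Omega$. To see it, let $\epsilon$ be the $|\cdot|_N$ norm of

$$c_0p+c\cdot\nabla p=(c_0\bar p+c\cdot\nabla\bar p)\,r+\bar p\,c\cdot\nabla r .$$

Averaging the coordinates gives $|c_0\bar p+c\cdot\nabla\bar p|\le\epsilon$. Hence $\lambda|c|\le|c\cdot\nabla r|_N\lesssim\epsilon$, and then $|c_0|\lesssim\epsilon$.

Now let $F(x,y)=\langle p(x),f(y)\rangle_N$, and define

$$\tilde f_i(y)=j_i(z)^\top\Gamma(z)^{-1}\big(F(z,y),\nabla_xF(z,y)\big),\qquad z=\sigma(y).\tag{8}$$

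Each $\tilde f_i$ has $\mathcal C^1$ norm $\lesssim[\![f]\!]_1$, so $|\Lambda(\tilde f)|\lesssim[\![f]\!]_1\rho$. As functions of $x$, $\langle p(x),\tilde f(y)\rangle_N$ and $F(x,y)$ have the same value and gradient at $\sigma(y)$. By Taylor's formula their difference is $\lesssim[\![f]\!]_1|x-\sigma(y)|^2$, and in particular it vanishes at $y=T(x)$. Thus (7) gives $|\Lambda(f-\tilde f)|\lesssim[\![f]\!]_1\rho$. ∎

**Lemma 7.4.** *Under Assumptions 3.1 and 3.3, $\mathbb E[\![u]\!]_\beta^2\lesssim1/N$ for each fixed $\beta\in[1,1+\tau)$.*

*Proof.* The quantity $[\![u]\!]_\beta$ is bounded by a constant times a finite sum of suprema of processes $|N^{-1}\sum_iD^{\boldsymbol k}p_i(x)W_i|$. Here $W_i$ is a derivative of $u_i$ of order at most $\beta$, evaluated at $y$. For non-integer $\beta$ it may also be a Hölder quotient, at $(y,y')$, of a derivative of order $\lfloor\beta\rfloor$. The summands are independent and centred. Since $\beta<1+\tau$, they are uniformly bounded and uniformly Hölder in the index $(x,y,y')$, which ranges over a bounded subset of $\mathbb R^{3d}$. By Hoeffding's inequality, $\sqrt N$ times each average has sub-Gaussian increments for a power of the Euclidean distance. Dudley's entropy integral is finite for this metric, and the claim follows (van der Vaart and Wellner, 1996, Section 2.2). ∎

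*Proof of Theorem 3.4, Theorem 4.1(a) and Proposition 5.1.* Averaging (5), with $T=T_0$ in the definition of $\Lambda$, gives

$$M_N(K)-M_N(T_0)\ge\tfrac\alpha2\rho_N^2(K,T_0)-\Lambda(u).$$

For fixed $K$ we have $\mathbb E\Lambda(u)=0$, and Theorem 3.4 follows from Lemma 7.3. For $K=\hat K$, Lemma 7.3 gives $\rho_N^2(\hat K,T_0)\lesssim[\![u]\!]_1^2+1/N$. Lemmas 7.4 and 7.3 then give Theorem 4.1(a).

The linear program has a non-empty, weakly compact feasible set and a continuous objective. Minimising over the $\gamma_i$ leaves $M_N(K)$, so $\hat K$ minimises $M_N$ over all kernels. Jensen's inequality gives $\|\check T_N-T_0\|\le\|\hat K-T_0\|$. ∎

**Lemma 7.5.** *Let Assumption 3.1 hold, let $T,T'\in\mathcal D^s$, and let $\rho=\rho_N(T',T)$. Then $\|T'-T\|\lesssim\rho^{s/(s+1)}$, and $d_{\mathcal W}(T'\#\mu,T\#\mu)\lesssim\rho$ for every $\mu\in\mathcal P$.*

*Proof.* Take $K=T'$. Lemma 7.1(i) gives $|\Lambda(f)|\lesssim\rho\|f\|_{H^1(\Omega')}$. Extend the $r_i$ to $\mathbb R^d$ with uniformly bounded derivatives, and put

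$$\tilde r=r\circ T^{-1},\qquad e=r-\tilde r\circ T'\quad\text{on }\Omega .$$

The coordinates of $e$ are uniformly bounded in $\mathcal C^s$. We have $|\tilde r(y)-r(\sigma(y))|_N\lesssim\mathfrak d(y)$, so (3) yields

$$|x-\sigma(T'(x))|+|T'(x)-T(x)|\lesssim|e(x)|_N+\mathfrak d(T'(x)).\tag{9}$$

For any $\tilde g:\Omega'\to\mathbb R^N$, the choice $f_i=\tilde g_i-\langle\tilde g,\tilde r\rangle_N$ gives $\langle p(x),f(y)\rangle_N=\bar p(x)\langle\tilde g(y),r(x)-\tilde r(y)\rangle_N$. Therefore

$$\Lambda(f)=\int_\Omega\langle\tilde g\circ T',e\rangle_N\,\bar p\,dx .\tag{10}$$

Given a Lipschitz $g$ on $\Omega$, take $\tilde g=g\circ\iota\circ T'^{-1}$ and use (6) for $T'$. We obtain

$$\Big|\int_\Omega\langle g,e\rangle_N\,\bar p\,dx\Big|\lesssim\rho\,\|g\|_{H^1(\Omega)}.\tag{11}$$

With $g=e$, Lemma 7.1(iii) gives $\|e\|_{L^2}^2\lesssim\rho\|e\|_{L^2}^{1-1/s}$. The first claim follows from (9) and (7).

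For the second, let $\mu$ have density $p_*$, let $G=\sigma\circ T'$, and let $\phi$ be Lipschitz on $\Omega$. Apply the construction (8) to $F(x,y)=p_*(x)\phi(\sigma(y))$. By (6), $\|\tilde f\|_{H^1(\Omega')}\lesssim\|\phi\|_{H^1}$. The Taylor remainder is now $\lesssim|\phi(\sigma(y))|\,|x-\sigma(y)|^2$. Hence, by (9),

$$\Big|\int\phi\,d(G\#\mu-\mu)\Big|\lesssim\rho\|\phi\|_{H^1}+\int_\Omega|\phi\circ G|\,\big(|e|_N^2+\mathfrak d\circ T'\big)\,dx\lesssim\rho\|\phi\|_{H^1}.$$

The last step uses (11) with $g=|\phi\circ G|\,e$, together with (6) and (7). The Poincaré inequality and Lemma 7.1(ii) give $d_{\mathcal W}(G\#\mu,\mu)\lesssim\rho$. Finally,

$$d_{\mathcal W}(T'\#\mu,T\#\mu)\le\|\mathfrak d\circ T'\|_{L^2(\mu)}+L\,d_{\mathcal W}(G\#\mu,\mu)\lesssim\rho .\qquad∎$$

*Proof of Theorem 4.1(b).* Combine part (a), Lemma 7.5 and Jensen's inequality. ∎

The next result is where smoothness of the noise enters. It applies Nirenberg's method of difference quotients to $N$ elliptic equations at once.

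**Proposition 7.6.** *Let Assumption 3.1 and (4) hold, with $\tau\le s$. Let $(T,u)$ and $(T',u')$ be exact fits of the same data, and put $t=[\![u'-u]\!]_{1+2\theta}$. Then*

$$\|T'-T\|_{L^2(\Omega_0)}\lesssim t^{s/(s+1-\theta)}.$$

*Proof.* We may assume that $t$ is small. Put $\phi=u'-u$, $b_i=T\#\mu_i$ and $b_i'=T'\#\mu_i$, and keep the notation of Lemma 7.5.

*Step 1: first bounds.* Add (5) to the same inequality with the two fits exchanged. This gives $\alpha\rho^2\le-\Lambda(\phi)$, so $\rho\lesssim t$ by Lemma 7.3. By Lemma 7.2,

$$\|\nabla\phi\|_{L^2(T(\Omega))}\lesssim t.\tag{12}$$

Also, for *each* $i$,

$$\|\nabla\phi_i\|_{L^2(T(\Omega))}\lesssim d_{\mathcal W}(b_i,b_i')\lesssim\|T'-T\|\lesssim t^{1/2}.$$

These functions are uniformly Lipschitz, so $\sup_\Omega|T'-T|$ and $\max_i\sup_{T(\Omega)}|\nabla\phi_i|$ tend to zero uniformly with $t$.

Let $\ell=\min\{1,\mathrm{dist}(\Omega_0,\partial\Omega)/(10L)\}$, and let $V_k$ be the open $k\ell$-neighbourhood of $T(\Omega_0)$. For small $t$ we have $T'(\Omega_0)\subset V_1$, $V_9\subset T(\Omega)\cap T'(\Omega)$, and $|\nabla\phi_i|<\alpha\ell$ on $V_9$.

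*Step 2: an exact linear equation.* For $a\in[0,1]$, let $S_i^a=\mathrm{id}+\nabla u_i+a\nabla\phi_i$. By strong convexity, $S_i^0$ maps the ball of radius $\ell$ about $y\in V_8$ onto a set containing the ball of radius $\alpha\ell$ about $S_i^0(y)$. Hence $S_i^a(V_8)\subset S_i^0(V_9)$. On the latter set the density $\nu_i=(b_i/\det DS_i^0)\circ(S_i^0)^{-1}$ is bounded above and below. It is also $\theta$-Hölder, because $s\ge\tau\ge1+\theta$. The matrices

$$C_i=\int_0^1\nu_i(S_i^a)\,\det(DS_i^a)\,(DS_i^a)^{-1}\,da$$

are therefore uniformly elliptic and uniformly $\theta$-Hölder on $V_8$.

For $f\in C_c^\infty(V_8)$, the integral $\int f\circ(S_i^a)^{-1}d\nu_i$ equals $\int f\,db_i$ at $a=0$ and $\int f\,db_i'$ at $a=1$. Differentiating in $a$ and changing variables gives

$$\int f\,d(b_i'-b_i)=-\int\nabla f\cdot J_i\,dy,\qquad J_i=C_i\nabla\phi_i .\tag{13}$$

This extends to Lipschitz $f$ with compact support in $V_8$.

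*Step 3: differences.* Let $\delta_zf=f(\cdot+z)-f$ with $|z|\le\ell$, and let $\zeta\in C_c^\infty(V_6)$ equal $1$ on $V_5$. Take $f_i=\delta_{-z}(\zeta^2\delta_z\phi_i)$. The same linear operator is applied to every $\phi_i$, and its norm from $\mathcal C^{1+2\theta}$ to $\mathcal C^1$ is $\lesssim|z|^{2\theta}$. Hence $[\![f]\!]_1\lesssim t|z|^{2\theta}$. By (13) and Lemma 7.3,

$$\Big|\frac1N\sum_i\int\delta_zJ_i\cdot\nabla(\zeta^2\delta_z\phi_i)\,dy\Big|=|\Lambda(f)|\lesssim t^2|z|^{2\theta}.$$

Now $\delta_zJ_i=C_i\nabla\delta_z\phi_i+(\delta_zC_i)\nabla\phi_i(\cdot+z)$. By (12), the second term and $\delta_z\phi$ both have norm $\lesssim t|z|^\theta$ in $L^2(V_6)$. Ellipticity shows that $A=\|\zeta\nabla\delta_z\phi\|_{L^2}$ satisfies $A^2\lesssim t|z|^\theta A+t^2|z|^{2\theta}$. We conclude that

$$\|\delta_zJ\|_{L^2(V_5)}\lesssim t|z|^\theta .$$

*Step 4: conclusion.* Let $J^h$ be a mollification of $J$ at scale $h\le\ell$. By the last bound, $\|J-J^h\|_{L^2(V_3)}\lesssim th^\theta$ and $\|\mathrm{div}J^h\|_{L^2(V_3)}\lesssim th^{\theta-1}$. So (13) gives, for Lipschitz $f$ supported in $V_2$,

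$$|\Lambda(f)|\lesssim t\big(h^\theta\|\nabla f\|_{L^2}+h^{\theta-1}\|f\|_{L^2}\big).$$

Let $\zeta_1\in C_c^\infty(V_2)$ equal $1$ on $V_1$, and put $E=\|(\zeta_1\circ T')\,e\|_{L^2(\Omega)}$. Use (10) with $\tilde g=\zeta_1^2\,(e\circ T'^{-1})$. The resulting $f$ has $\Lambda(f)\gtrsim E^2$ and $\|f\|_{L^2}\lesssim E$, and its coordinates are uniformly bounded in $\mathcal C^s$. By Lemma 7.1(iii),

$$E^2\lesssim t\,h^{\theta-1}(E+h^s).$$

Taking $h$ to be a small multiple of $E^{1/s}$ gives $E\lesssim t^{s/(s+1-\theta)}$. On $\Omega_0$ we have $\zeta_1\circ T'=1$ and $\mathfrak d\circ T'=0$, so (9) completes the proof. ∎

The lower bound rests on the following statement, which is proved in Section 8.

**Proposition 7.7.** *Let $1\le\tau<2$, $\tau\le s$ and $\delta>0$. For all large $N$ there is a map $T\in\mathcal D^s$ with the following properties.*

*(i) Its $L^2(\Omega_0)$ distance from every gradient field is at least $N^{-\xi-\delta}$.*

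*(ii) For each $b\in\mathcal P$ there are centred random elements $u,u'$ of $\mathcal U^\tau$, each taking finitely many values, such that the laws of $(\mathrm{id}+\nabla u)\#b$ and $(\mathrm{id}+\nabla u')\#T\#b$ are at squared Hellinger distance $o(1/N)$, uniformly in $b$.*

*Proof of Theorem 4.2 and Corollary 6.1.* For $\tau=1$ the upper bound is Theorem 4.1(b). For $\tau>1$, apply Proposition 7.6 to the truth and the minimising exact fit. Then $t\le2[\![u]\!]_{1+2\theta}$, and Lemma 7.4 applies because $2\theta<\tau$. Hence

$$\mathbb E\|\tilde T_N-T_0\|^2_{L^2(\Omega_0)}\lesssim N^{-s/(s+1-\theta)}.$$

This gives the remaining upper bounds. Corollary 6.1(a) follows from Markov's inequality, since $\Delta$ is $1$-Lipschitz.

For the lower bound $N^{-1/2}$, take $T_0(x)=(1-\epsilon)x+ce_1$, with $\epsilon$ small and fixed and $c$ near $0$. Take $u_i(y)=W_iy_1$, where the $W_i$ are i.i.d. and centred, with small support and finite Fisher information. Observing $\nu_i$ amounts to observing $c+W_i$. This is a regular location model, and the two-point bound applies (Tsybakov, 2009, Chapter 2).

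For $\tau<2$, apply Proposition 7.7 with $b=p_i$ for each $i$. This gives two admissible models, with regression maps $\mathrm{id}$ and $T$, under which the laws of the whole sample are at total variation distance $o(1)$. The identity is an optimal map, while $\Delta(T)\ge N^{-\xi-\delta}$. This proves Corollary 6.1(b) and, by the two-point bound, the remaining lower bound. ∎

## 8. Generating Least Favourable Noise

This section proves Proposition 7.7. We construct one finite list of responses, together with two nearly equal sets of probabilities under which the Fréchet means are $b$ and $T\#b$. Changing the probabilities slightly can account for a regular displacement of the mean, but not for a rapidly oscillating one. The oscillation is cancelled instead by a bilinear term, which is the term behind the curvature formula of Otto (2001) and Lott (2008). Removing an error in stages by quadratic interactions is an idea that goes back to Nash (1954).

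**Parameters.** Choose, in this order,

$$\tau-1<\gamma<1,\qquad a>\max(s,1+\gamma),\qquad\max(2,a)<q<a+1-\gamma,$$

$$0<4\kappa\le\min(q-2,\ a+1-\gamma-q).$$

We can take $a$ close to $s$, $q$ close to $s+2-\tau$, and $\kappa$ small, so that $a/(2q-5\kappa)<\xi+\delta$. Put

$$h=N^{-1/(2q-5\kappa)},\qquad t=h^q .$$

**The map.** Fix concentric open balls $B_1\Subset B_2\Subset B_3\subset\Omega_0$ and a nonzero $\zeta\in C_c^\infty(B_1)$. Let $v$ be the gradient of a function in $C_c^\infty(B_3)$, with $v(x)=x_1e_1$ near $\overline{B_2}$. Define

$$\Psi=h^{a+1}\zeta\sin(x_1/h),\qquad X=(-\partial_2\Psi,\partial_1\Psi,0,\dots,0),\qquad T^{-1}=\mathrm{id}-tv-X .$$

For small $h$, $T$ is a diffeomorphism equal to the identity outside $B_3$. Since $a>s$, it belongs to $\mathcal D^s$. Since $q>a>1$, we have $T-\mathrm{id}=X+o(h^a)$ uniformly. The field $X$ is divergence-free and compactly supported, hence orthogonal to gradients, and $\|X\|_{L^2}\gtrsim h^a$. This proves part (i).

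**Orders of magnitude.** Let $b\in\mathcal P$ and $b'=T\#b$. All estimates below are uniform in $b$. Functions on $\Omega$ are extended to $\mathbb R^d$ by a fixed linear operator, which is bounded on each $\mathcal C^{k+\gamma}$ and uses only values near $\partial\Omega$ (Seeley, 1964).

For a family $f$ indexed by $h$, write $f\in\mathcal S^c$ if the following holds. For every integer $k\ge0$, and every smooth $\omega$ vanishing near $\overline{B_1}$,

$$\|f\|_{\mathcal C^{k+\gamma}(\Omega)}=O(h^{c-k}),\qquad\|\omega f\|_{\mathcal C^{k+\gamma}(\Omega)}=O(h^c)\qquad\text{as }h\to0 .$$

Write $f\in\mathcal R^c$ if both $f$ and $Df$ are in $\mathcal S^c$. The product and chain rules give

$$\mathcal S^c\mathcal S^{c'}\subset\mathcal S^{c+c'},\qquad D\mathcal S^c\subset\mathcal S^{c-1},\qquad\omega\mathcal S^c\subset\mathcal R^c .$$

They also show that $\mathcal S^c$ is preserved by composition with $\mathrm{id}+Z$, whenever $Z\in\mathcal S^{c'}$ with $c'>1$.

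Let $\mathcal N(f,g)=\nabla\phi$, where $\phi$ solves

$$\mathrm{div}(b\nabla\phi)=f+\text{const}\ \text{ in }\Omega,\qquad\partial_n\phi=g\ \text{ on }\partial\Omega .$$

The constant is the one that makes the problem solvable. Then $\Pi F=\mathcal N(\mathrm{div}(bF),F\cdot n)$ is the projection of $L^2(b)$ onto gradients. Put $\Pi^\perp=I-\Pi$. We use the Schauder estimates

$$\|\Pi F\|_{\mathcal C^{k+\gamma}}\lesssim\|F\|_{\mathcal C^{k+\gamma}},\qquad\|\mathcal N(f,g)\|_{\mathcal C^{k+1+\gamma}}\lesssim\|f\|_{\mathcal C^{k+\gamma}}+\|g\|_{\mathcal C^{k+1+\gamma}}\qquad(k\ge0),$$

their local versions, and their Dirichlet analogues (Gilbarg and Trudinger, 2001, Chapter 6; Troianiello, 1987, Chapter 3). They show that $\Pi$ preserves $\mathcal S^c$ and $\mathcal R^c$, and that $\mathcal N$ maps $\mathcal S^c\times\mathcal S^{c+1}$ into $\mathcal S^c$.

**Lemma 8.1.** *The field $Y=\mathcal N(b'-b,0)$ satisfies $Y\in-tv+\mathcal S^{q+4\kappa}$.*

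*Proof.* Put $c=a+1-\gamma$, so that $c\ge q+4\kappa\ge2+8\kappa$. The functions $\Psi$, $\partial_2\Psi$ and $\partial_2^2\Psi$ are in $\mathcal S^c$. Therefore

$$\det(I-DX)=1+\partial_1^2\Psi\,\partial_2^2\Psi-(\partial_1\partial_2\Psi)^2\in1+\mathcal S^{2c-2}.$$

Also $X\otimes X\in\mathcal S^{2c-2}$ and $tDX\in\mathcal S^{q+c-2}$. Expanding $b'=b(T^{-1})\det D(T^{-1})$ gives

$$b'-b\in-t\,\mathrm{div}(bv)-X\cdot\nabla b+\mathcal S^{q+4\kappa}.$$

Now $X\cdot\nabla b=\mathrm{div}(bF)$, where $F=\Psi\,(\partial_2b,-\partial_1b,0,\dots,0)/b\in\mathcal S^c$. Both $v$ and $F$ vanish near $\partial\Omega$, and $\Pi v=v$. Hence $Y\in-tv-\Pi F+\mathcal S^{q+4\kappa}$, and $\Pi F\in\mathcal S^c$. ∎

We next compute how the noise map leading to a given response changes when $b$ is replaced by $b'$. Define

$$\mathcal B(u,\tilde u)=\Pi\big(D^2u\;\Pi^\perp(D^2\tilde u\;v)\big).$$

On an interval $\Pi^\perp$ is zero, so this term is absent in dimension one.

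**Lemma 8.2.** *Let $u(0)=0$ and $\nabla u\in\mathcal R^m$, with $m\ge\kappa$. For small $h$ there is a gradient field $\Phi(u)\in\mathcal S^q$ such that*

$$(\mathrm{id}+\nabla u+\Phi(u))\#b'=(\mathrm{id}+\nabla u)\#b .$$

*Moreover, $\Phi(0)\in-tv+\mathcal S^{q+4\kappa}$, $\ \Phi(u)-\Phi(0)\in\mathcal S^{q+m}$, and*

$$\Phi(u)+\Phi(-u)-2\Phi(0)\in2t\,\mathcal B(u,u)+\mathcal S^{q+2m+\kappa}.\tag{14}$$

*Proof.* Let $\varrho$ be a smooth defining function of $\Omega$ with $\nabla\varrho=n$ on $\partial\Omega$. For a vector field $Z$, set

$$\begin{aligned}Q_1(Z)&=b(\mathrm{id}+Z)\det(I+DZ)-b-\mathrm{div}(bZ),\\Q_2(Z)&=\varrho(\mathrm{id}+Z)-\varrho-\nabla\varrho\cdot Z,\\E_u(Z)&=\nabla u(\mathrm{id}+Z)-\nabla u,\end{aligned}$$

and $\mathcal Q(Z)=-\mathcal N(Q_1(Z),Q_2(Z))$. We solve

$$Z=Y+\mathcal Q(Z)-\Pi^\perp E_u(Z).\tag{15}$$

*Existence.* The expressions $Q_1$ and $Q_2$ vanish to second order in $(Z,DZ)$ and in $Z$, respectively. If $Z,Z'\in\mathcal S^q$ and $Z-Z'\in\mathcal S^c$, Taylor's formula gives

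$$\mathcal Q(Z)-\mathcal Q(Z')\in\mathcal S^{c+q-2},\qquad E_u(Z)-E_u(Z')\in D^2u\,(Z-Z')+\mathcal S^{c+m+q-1}.\tag{16}$$

For fixed $k\ge1$, use the norm $\|Z\|_{(k)}=\sum_{j\le k}h^j\|Z\|_{\mathcal C^{j+\gamma}}$. On a ball of radius $O(h^q)$, the same expansions give the following Lipschitz constants: $O(h^{q-2})$ for $Q_1$, from $\|\cdot\|_{(k)}$ to $\|\cdot\|_{(k-1)}$, and $O(h^q)$ and $O(h^m)$ for $Q_2$ and $E_u$ in $\|\cdot\|_{(k)}$. Also,

$$\|\mathcal N(f,g)\|_{(k)}\lesssim\|f\|_{(k-1)}+h^{-1}\|g\|_{(k)} .$$

So the right side of (15) is a contraction of a suitable such ball, with factor $O(h^\kappa)$. Its iterates $Z^{(j)}$, started at $0$, lie in $\mathcal S^q$ by (16). They converge to a solution with $\|Z-Z^{(j)}\|_{(k)}=O(h^{q+j\kappa})$. Taking $j\ge k/\kappa$ for each $k$ shows that $Z\in\mathcal S^q$.

*Transport.* Let $G=\mathrm{id}+Z$. Equation (15) gives $\varrho(G)=0$ on $\partial\Omega$, and $b(G)\det DG=b'+\text{const}$ in $\Omega$. The map $G$ is $C^1$-close to the identity and sends $\partial\Omega$ into itself, so it is a diffeomorphism of $\Omega$. Integration shows that the constant is zero, so $G\#b'=b$. Define

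$$\Phi(u)=Z+E_u(Z)=Y+\mathcal Q(Z)+\Pi E_u(Z).$$

This is a gradient, and $\mathrm{id}+\nabla u+\Phi(u)=(\mathrm{id}+\nabla u)\circ G$. The transport identity follows. The claim about $\Phi(0)$ follows from Lemma 8.1 and (16).

*Expansion.* Let $Z_+,Z_-,Z_0$ be the solutions for $u,-u,0$. Then

$$Z_\pm-Z_0=\mathcal Q(Z_\pm)-\mathcal Q(Z_0)\mp\Pi^\perp E_u(Z_\pm).$$

Repeated use of (16) gives $Z_\pm-Z_0\in\mathcal S^{q+m}$, and hence $\Phi(u)-\Phi(0)\in\mathcal S^{q+m}$. Since $Z_\pm\in-tv+\mathcal S^{q+\kappa}$, one more use gives

$$Z_\pm-Z_0\in\pm t\,\Pi^\perp(D^2u\,v)+\mathcal S^{q+m+\kappa}.$$

Consequently,

$$A:=E_u(Z_+)-E_u(Z_-)\in2t\,D^2u\;\Pi^\perp(D^2u\,v)+\mathcal S^{q+2m+\kappa}.$$

With $\bar Z=(Z_++Z_-)/2$, a second-order expansion at $\bar Z$ gives

$$A':=\mathcal Q(Z_+)+\mathcal Q(Z_-)-2\mathcal Q(Z_0)\in2\big(\mathcal Q(\bar Z)-\mathcal Q(Z_0)\big)+\mathcal S^{2q+2m-2}.$$

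We have $2(\bar Z-Z_0)=A'-\Pi^\perp A$. Repeated use of (16) gives $\bar Z-Z_0\in\mathcal S^{q+2m}$, and then $A'\in\mathcal S^{q+2m+\kappa}$. The left side of (14) equals $A'+\Pi A$. ∎

The next lemma says that, up to a regular field, the curvature term can produce any gradient field of order zero.

**Lemma 8.3.** *There are smooth functions $\eta_1,\dots,\eta_{l_0}$, independent of $h$ and $b$, with the following property. For each gradient field $V\in\mathcal S^0$ there are functions $\chi_l$ with $\nabla\chi_l\in\mathcal R^0$ and*

$$\sum_{l=1}^{l_0}\big\{\mathcal B(\chi_l,\eta_l)+\mathcal B(\eta_l,\chi_l)\big\}\in V+\mathcal R^0 .$$

*Proof.* Since $Dv$ is symmetric, $D^2\eta\,v+Dv\nabla\eta=\nabla(v\cdot\nabla\eta)$. Hence

$$w_\eta:=\Pi^\perp(D^2\eta\,v)=-\Pi^\perp(Dv\,\nabla\eta).\tag{17}$$

We claim that for each $b$ and each $x_0\in\overline{B_2}$, the vectors $w_\eta(x_0)$ span $\mathbb R^d$ as $\eta$ ranges over smooth functions. For $g\in C_c^\infty(\mathbb R^d)$, the field

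$$F=e_1\partial_1\Delta g-\nabla\partial_1^2g$$

is divergence-free; in this proof $\Delta$ denotes the Laplacian. If $g=x_1x_2^2$ near $0$, then $F(0)=2e_1$. If $g=x_1^2x_j$ near $0$, with $j\ge2$, then $F(0)=-2e_j$.

For small $\epsilon$, take $\eta(x)=\epsilon(\Delta g)((x-x_0)/\epsilon)$ and $F_\epsilon(x)=F((x-x_0)/\epsilon)$. Then $Dv\nabla\eta-F_\epsilon$ is a gradient, so $w_\eta=-F_\epsilon+\Pi F_\epsilon$. Because $\Pi(F_\epsilon/b)=0$,

$$\|\Pi F_\epsilon\|_{\mathcal C^\gamma}\lesssim\big\|(1-b(x_0)/b)F_\epsilon\big\|_{\mathcal C^\gamma}\lesssim\epsilon^{1-\gamma}.$$

Thus $w_\eta(x_0)\to-F(0)$, which proves the claim.

The vector $w_\eta(x_0)$ is continuous in $(b,x_0)$, and $\mathcal P\times\overline{B_2}$ is compact. So there are finitely many $\eta_l$ such that, with $w_l=w_{\eta_l}$, the matrix $W=\sum_lw_lw_l^\top$ is positive definite on $\overline{B_2}$, uniformly in $b$.

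Write $V=\nabla f$ with $f(0)=0$, and solve $\Delta g=f$ in $\Omega$ with zero boundary values. The derivatives of $g$ up to order three are in $\mathcal S^0$. Let $\omega_0\in C_c^\infty(B_2)$ equal $1$ near $\overline{B_1}$, and put

$$\chi_l=\omega_0\,(W^{-1}w_l)\cdot\nabla g .$$

Then $\nabla\chi_l\in\mathcal R^0$. In $\sum_lD^2\chi_l\,w_l$, the terms with three derivatives of $g$ add up to $\omega_0\nabla\Delta g=\omega_0V$. The other terms are in $\mathcal R^0$, and so is $(1-\omega_0)V$. Applying $\Pi$ gives $\sum_l\mathcal B(\chi_l,\eta_l)\in V+\mathcal R^0$. Finally, (17) applied to $\chi_l$ shows that $\mathcal B(\eta_l,\chi_l)\in\mathcal R^0$. ∎

*Proof of Proposition 7.7(ii).* We build a finite list of potentials $u_j$, normalised to vanish at $0$, and two probability vectors $\pi,\pi'$, always keeping $\sum_j\pi_ju_j=0$. By Lemma 8.2, the $j$th response $(\mathrm{id}+\nabla u_j)\#b$ is obtained from $b'$ by the map $\mathrm{id}+\nabla u_j+\Phi(u_j)$. These latter maps are centred under $\pi'$ exactly when the gradient field

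$$\mathsf D=\sum_j\pi_j'\big(\nabla u_j+\Phi(u_j)\big)$$

vanishes. We start with all mass on the potential $0$, so that $\mathsf D=\Phi(0)$.

A *move* $(u,\vartheta)$ removes mass $2\pi_0$ from the initial atom under both vectors. It then adds atoms $\pm u$, with masses $\pi_0$ under $\pi$ and $\pi_0\pm\vartheta$ under $\pi'$. The number of moves will depend only on $q,\kappa,l_0$, so the constant $\pi_0>0$ can be fixed in advance to leave mass at least $1/2$ on the initial atom. A move adds to $\mathsf D$ the field

$$\pi_0\{\Phi(u)+\Phi(-u)-2\Phi(0)\}+\vartheta\{2\nabla u+\Phi(u)-\Phi(-u)\}.\tag{18}$$

*Removing a regular field.* Let $V\in\mathcal R^{q+\ell}$ be a gradient, with $\ell\ge0$. Take

$$\vartheta=h^{q-2\kappa},\qquad\nabla u=-V/(2\vartheta)\in\mathcal R^{\ell+2\kappa}.$$

By Lemma 8.2, the field (18) lies in $-V+\mathcal S^{q+\ell+4\kappa}$. We first do this with $V=-tv$ and $\ell=0$. This leaves $\mathsf D\in\mathcal S^{q+4\kappa}$.

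*Removing an oscillating field.* Suppose that $\mathsf D\in\mathcal S^{q+\ell}$, with $\ell\ge4\kappa$. Apply Lemma 8.3 to $V=-h^{-q-\ell}\mathsf D/(2\pi_0)$. Make $l_0$ moves with $\vartheta=0$ and

$$u=h^{\ell/2-\kappa/4}\eta_l+h^{\ell/2+\kappa/4}\chi_l,\qquad l=1,\dots,l_0 .$$

Use (14) with $m=\ell/2-\kappa/4$, and expand $\mathcal B(u,u)$. There are three kinds of terms.

- The cross terms cancel $\mathsf D$, up to a gradient in $\mathcal R^{q+\ell}$.
- The terms in $\mathcal B(\eta_l,\eta_l)$ are gradients in $\mathcal R^{q+\ell-\kappa/2}$.
- The terms in $\mathcal B(\chi_l,\chi_l)$, and the remainders in (14), lie in $\mathcal S^{q+\ell+\kappa/2}$.

One further move removes the sum of the regular fields, with an error in $\mathcal S^{q+\ell+7\kappa/2}$. Now $\mathsf D\in\mathcal S^{q+\ell+\kappa/2}$, so $\ell$ has increased by $\kappa/2$.

*Exact centring.* After finitely many rounds we have $\ell\ge q+2$, and so $\|\mathsf D\|_{\mathcal C^{1+\gamma}}=O(t^2h)$. Let $u$ equal $u_j$ with probability $\pi_j$. Define $u'$ by $u'(0)=0$ and

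$$\nabla u'=\begin{cases}\nabla u_j+\Phi(u_j)&\text{with probability }(1-t^2)\pi_j',\\-(1-t^2)\,\mathsf D/t^2&\text{with probability }t^2 .\end{cases}$$

Both $u$ and $u'$ are exactly centred. All their values tend to zero in $\mathcal C^{2+\gamma}(\Omega)$. Since $2+\gamma>1+\tau$, their linear extensions to $\Omega'$ are centred elements of $\mathcal U^\tau$ for small $h$.

Apart from the last atom, the two models produce the same list of responses. The probabilities of these common atoms are bounded below and differ by $O(h^{q-2\kappa})$. The squared Hellinger distance is therefore

$$O(h^{2q-4\kappa}+t^2)=O(h^\kappa/N)=o(1/N).\qquad∎$$
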